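# Majorization Minimization for Distributed Pose Graph Optimization in $\tilde O(\varepsilon^{-5/3})$ Rounds, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of neighbor communication are needed to find an approximate first-order critical point in distributed pose graph optimization (PGO). The majorization minimization methods of Fan and Murphey converge to critical points, but the best worst-case bound known to us for distributed PGO, with or without acceleration, is $O(\varepsilon^{-2})$ rounds for gradient norm $\varepsilon$. We give a majorization minimization method that needs $O(\varepsilon^{-5/3}\log^3A)$ rounds on any network of $A$ robots, after a one-time decomposition of the network. The method is deterministic, never increases the objective, and has no master node. On paths and other networks of bounded doubling dimension the logarithms disappear. We also construct planar pose graphs on a path of robots for which every method that stays at rest when started at a critical point needs $\Omega(\varepsilon^{-5/3})$ rounds, even with unlimited messages and computation.

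## I. Introduction

A team of robots performing simultaneous localization and mapping must recover its poses from noisy relative measurements. In distributed PGO each robot is a node that stores its own poses and talks only to the nodes with which it shares a measurement. Since communication is usually the bottleneck, a method is naturally judged by its number of communication rounds.

Fan and Murphey [1] introduced the MM-PGO and AMM-PGO methods for this problem. Assuming that the local subproblems are solved to stationarity, they proved that the objective is non-increasing and that the steps and the Riemannian gradient tend to zero. They gave no rate for the gradient. Later analyses of majorization minimization [2], block coordinate descent [3] and asynchronous gradient descent [4] give $O(\varepsilon^{-2})$ iterations, so the acceleration seen in experiments is absent from the guarantees. Recent methods use overlapping subdomains [5], Riemannian dynamics [6] and approximate Newton steps [7]. We know of no better worst-case exponent for any of them.

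Better exponents are known in centralized optimization. Under third-order smoothness, $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ gradients suffice in Euclidean space [8], [9]. On manifolds, $\tilde O(\varepsilon^{-7/4})$ gradients suffice [10]. These methods branch on global function values and norms, and each such test costs a number of rounds comparable to the diameter of the network. Euclidean methods without restarts attain $O(\varepsilon^{-7/4})$ [11], [12]. Zhou [14], sharpening [13], proved an $\Omega(\varepsilon^{-5/3})$ oracle lower bound for general smooth functions. It does not apply to the special objective of PGO, or to nodes that can forward their data.

In this paper we show that $5/3$ is the right exponent for distributed PGO.

- **Upper bound (Proposition 4).** A new method, LMM-PGO, has all the convergence properties proved in [1], with no assumption on subproblems. It reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-5/3}\log^3A)$ rounds, whatever the diameter. For the average gradient per pose, the bound depends only on per-pose averages of the data and on $\log A$.
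- **Lower bound (Proposition 5).** On a path of robots, this rate is optimal up to a constant among methods that do not leave critical points.

The main difficulty is that far-apart parts of the network must each choose how to exploit nonconvexity, without consulting one another, and their choices must still add up to a decrease of the objective. We resolve this with a partition of unity that preserves both the quadratic and the cubic terms of the objective.

Several ingredients come from earlier work. The momentum phase modifies the dual accelerated mirror descent method of Kim et al. [15], which builds on OGM-G [16]. Turning failures of convexity into descent by asymmetric steps is due to Carmon et al. [8]. The quadratic part of our localization is the IMS formula [17]. Combining conditional expectations with a network decomposition is a standard tool of distributed computing [18], [19]. Our hard instance realizes by pose measurements the degenerate chain of [13] and the delayed coupling of [14].

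Sections II and III fix the notation and the problem. Section IV gives the majorization, Section V the momentum phase, Section VI the method and its guarantees, and Section VII the lower bound. Proofs are in the appendices.

## II. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathfrak{so}(d)$ for the skew-symmetric $d\times d$ matrices, and $\nabla^pf(u)[y^1,\dots,y^p]$ for the $p$-th derivative. For block vectors $u=(u_1,\dots,u_n)$ and weights $w_i>0$, we set
$$\|u\|_\infty=\max_i\|u_i\|,\qquad\langle u,y\rangle_w=\sum_iw_i\langle u_i,y_i\rangle,\qquad\|u\|_w^2=\langle u,u\rangle_w.$$
The Riemannian gradient in the Frobenius metric is $\operatorname{grad}F$, with blocks $\operatorname{grad}_iF$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## III. Problem Formulation

There are $n$ poses $X_i=(t_i,R_i)\in\mathbb R^d\times SO(d)$ and $A$ nodes, and pose $i$ belongs to node $\alpha(i)$. Each measurement $e=(i,j)$, $i\ne j$, has a value $(\tilde t_e,\tilde R_e)$ and weights $\kappa_e,\tau_e\ge0$, not both zero. Every pose occurs in some measurement. As in [1], the objective is $F=\sum_eF_e$, where
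$$F_e(X)=\tfrac12\kappa_e\|R_i\tilde R_e-R_j\|^2+\tfrac12\tau_e\|R_i\tilde t_e+t_i-t_j\|^2 .$$
Nodes that share a measurement are neighbors. In one *round*, each node sends a message to each neighbor.

The following quantities can be computed locally:
$$c_e=\kappa_e+\tau_e(1+\|\tilde t_e\|^2),\qquad L_e(X)=8c_e+\sqrt{2c_eF_e(X)},\qquad w_i(X)=2\sum_{e\ni i}L_e(X).$$
Given an arbitrary initial guess $X^{(0)}$, let $\Delta>0$ be an upper bound on $F(X^{(0)})-\inf F$. Let $L$ and $\bar L$ be upper bounds on $\max_iw_i(X)$ and $\frac1n\sum_iw_i(X)$ over the set $\{F\le F(X^{(0)})\}$. By Cauchy–Schwarz, one can always take
$$L=16\hat c+2\sqrt{2\hat cF(X^{(0)})},\qquad\bar L=32\bar c+4\sqrt{2\bar cF(X^{(0)})/n},$$
where $\hat c=\max_i\sum_{e\ni i}c_e$ and $\bar c=\frac1n\sum_ec_e$.

## IV. The Cubic Majorization of Distributed PGO

Fix the current iterate $X$, the weights $w=w(X)$ and an integer $K\ge1$. For $u_i=(\eta_i,\Omega_i)\in\mathbb R^d\times\mathfrak{so}(d)$, define
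$$(X\oplus u)_i=(t_i+\eta_i,\;R_ie^{\Omega_i}),\qquad f(u)=F(X\oplus u).$$
Let $g(u)=(\nabla_if(u)/w_i)_i$ be the gradient of $f$ for $\langle\cdot,\cdot\rangle_w$. Given a center $x$, put
$$Q_2(y)=\tfrac12\nabla^2f(x)[y,y],\qquad Q_3(y)=\tfrac16\nabla^3f(x)[y,y,y],$$
$$G(y)=f(x)+\nabla f(x)[y]+Q_2(y)+Q_3(y)+\frac{\|y\|_w^2}{96K^2}.\tag{1}$$
Like $F$, the polynomial $G$ is a sum over measurements of terms that involve two poses.

**Proposition 1.** *Let $\mathcal U=\{u:\|u\|_\infty\le1/2\}$ and $u\in\mathcal U$.*

1. *For $p=2,3,4$, we have $|\nabla^pf(u)[y,y,y^3,\dots,y^p]|\le\|y\|_w^2\prod_{s=3}^p(2\|y^s\|_\infty)$.*
2. *The map $g$ is 1-Lipschitz on $\mathcal U$, both in $\|\cdot\|_w$ and in $\|\cdot\|_\infty$.*
3. *For every $i$, $\|\operatorname{grad}_iF(X\oplus u)\|\le2\|\nabla_if(u)\|$.*
4. *If $\|x\|_\infty\le1/4$ and $\|y\|_\infty\le1/(4K)$, then $f(x+y)\le G(y)$, with equality at $y=0$.*

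*Proof.* See Appendix A. ∎

## V. The Accelerated Search for Descent Directions

The first phase of an iteration finds the center of $G$ and a short list of directions. Let $q\ge1$ be the number of classes in the network decomposition of Section VI, and set
$$\nu=\frac1{100qK^3},\qquad\delta=K^2\nu,\qquad a_m=\frac{(K-m)(K-m+1)}4,\qquad b_m=\frac{K-m}2 .$$
Then $b_m=a_m-a_{m+1}$, $b_m^2\le a_m$ and $K^2/4\le a_0\le K^2/2$.

Let $\operatorname{clip}$ project each block onto the ball of radius $\nu$. It is the gradient, for $\langle\cdot,\cdot\rangle_w$, of the convex function
$$\Psi(r)=\max_{\|p\|_\infty\le\nu}\big\{\langle r,p\rangle_w-\tfrac12\|p\|_w^2\big\}\ge0,\tag{2}$$
and it is 1-Lipschitz.

> **Algorithm 1: The momentum phase**
>
> Set $x_0=r_0=0$, $g_0=g(0)$ and $S_0=g_0/a_0$. For $m=0,\dots,K-1$:
> 1. $p_m=\operatorname{clip}\big(\tfrac K{K+1}(r_m+b_mS_m)\big)$
> 2. $x_{m+1}=x_m-b_mp_m$ and $g_{m+1}=g(x_{m+1})$
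> 3. $S_{m+1}=S_m+(g_{m+1}-g_m)/a_m$
> 4. $r_{m+1}=r_m+b_mS_{m+1}-p_m/K$

The term $p_m/K$ is a damping that we add to the scheme of [15]. It will pay for all Taylor and localization errors. The run defines $N=2K-1$ directions with positive weights:
$$\begin{aligned}v_m&=x_m-x_K,&\lambda_m&=a_0/a_m-a_0/a_{m-1}&&(1\le m<K),\\ v_{K+m}&=b_mp_m+g_{m+1}-g_m,&\lambda_{K+m}&=a_0/a_m&&(0\le m<K).\end{aligned}$$
From now on $G$, $Q_2$ and $Q_3$ are centered at $x_K$, and $P=\frac1K\sum_m\|p_m\|_w^2$.

**Proposition 2.** *Algorithm 1 has the following properties.*

1. *$\|x_K\|_\infty\le\delta$, $\ \|x_K\|_w^2\le K^4P$ and $\|g_K-r_K\|_w^2\le P$.*
2. *For all $j$, $\|v_j\|_\infty\le\delta$ and $N\lambda_j\|v_j\|_\infty^2\le4\delta^2$. Moreover, $\sum_j\lambda_j\|v_j\|_w^2\le4a_0K^2P$.*
3. *We have*
$$f(x_K)+\sum_{j=1}^N\lambda_j\big(Q_2(v_j)+2Q_3(v_j)\big)\le F(X)-a_0\big(\Psi(r_K)+0.9P\big).\tag{3}$$

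*Proof.* See Appendix B. ∎

Since $f$ is nonconvex, the sum in (3) may be negative, so (3) alone does not show that $x_K$ improves on $X$. The next section turns the left side of (3) into an actual objective value.

## VI. The Localized Majorization Minimization Method for Distributed PGO

### A. Network Decomposition

Let $\ell=\lceil8\sqrt qK\rceil$. For a set $C$ of nodes, let $C^+$ be the set of nodes within $\ell$ hops of $C$. For $\rho\ge1$, a *$(q,\rho)$-decomposition* partitions the nodes into classes $\mathcal V_1,\dots,\mathcal V_q$, and each class into clusters, so that:

- distinct clusters of one class are more than $2\ell$ hops apart;
- for each cluster $C$, the subgraph induced by $C^+$ has a spanning tree of depth at most $\rho\ell$.

On a path, alternating intervals of $2\ell$ nodes give $q=\rho=2$. If the doubling dimension is bounded, greedily coloring the Voronoi cells of an $\ell$-net gives $\rho=2$ and bounded $q$.

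For general networks we use [19, Theorem 1.2]. It gives a deterministic distributed algorithm that, in $\operatorname{polylog}A$ rounds with unrestricted messages, partitions any $A$-node graph into $O(\log A)$ classes whose induced components have diameter $O(\log A)$. Apply it to the graph that joins nodes within $2\ell$ hops, and take the components as clusters. A path of at most $2\ell$ hops between two nodes of $C$ lies in $C^+$, so we obtain $q,\rho=O(\log A)$. This setup takes $\ell\operatorname{polylog}A$ rounds, uses only the topology of the network, and is done once.

Define vectors in $\mathbb R^q$ by
$$\psi_h(\alpha)=\max\{0,\,1-\operatorname{dist}(\alpha,\mathcal V_h)/\ell\},\qquad\chi(\alpha)=\psi(\alpha)/\|\psi(\alpha)\|_3 .$$
Each class $h\le q$ gets two *windows*,
$$\theta_h=\frac{\chi_h}{2q^{1/6}},\qquad\theta_{q+h}=\frac{\psi_h}{\|\psi\|_2}\Big(1-\sum_{h'\le q}\theta_{h'}^2\Big)^{1/2}.$$
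At every node they satisfy both a quadratic and a cubic identity:
$$\sum_{h\le2q}\theta_h^2=1,\qquad8\sqrt q\sum_{h\le q}\theta_h^3=1.\tag{4}$$
We write $\theta_hv$ for the vector with blocks $\theta_h(\alpha(i))v_i$. For a cluster $C$ in the class of $\theta_h$, let $\theta_h^C$ equal $\theta_h$ on $C^+$ and zero elsewhere.

### B. The Minimization Step

Let $\sigma_h=16\sqrt q$ for $h\le q$ and $\sigma_h=0$ for $h>q$. Let $s_{hj}^-<0<s_{hj}^+$ be the roots of
$$s^2=\sigma_hs+N\lambda_j .\tag{5}$$
For the analysis only, introduce independent random vectors $\xi_1,\dots,\xi_{2q}$. To draw $\xi_h$, pick $j$ uniformly from $\{1,\dots,N\}$, pick $s$ from the mean-zero distribution on $\{s_{hj}^-,s_{hj}^+\}$, and put $\xi_h=s\,\theta_hv_j$. Define
$$G_h(y)=\mathbb E\,G(y+\xi_{h+1}+\dots+\xi_{2q}),\qquad0\le h\le2q .$$

**Proposition 3.** *We have $G_0(0)\le F(X)-a_0\big(\Psi(r_K)+P/2\big)$.*

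*Proof.* See Appendix C. ∎

Because $G$ is cubic and the $\xi_h$ are independent with mean zero,
$$G_h(y)=G(y)+\frac12\sum_{h'>h}\sum_j\lambda_j\nabla^3f(x_K)[y,\theta_{h'}v_j,\theta_{h'}v_j]+\text{const}.\tag{6}$$
Hence differences of $G_h$ are explicit sums over measurements, and no sampling is needed.

> **Algorithm 2: The LMM-PGO method**
>
> For $k=0,1,2,\dots$:
> 1. Run Algorithm 1 at $X=X^{(k)}$. Set $Y^{(k)}=X^{(k)}\oplus x_K$ and $y=0$.
> 2. For $h=1,\dots,2q$: in parallel, each cluster $C$ in the class of $\theta_h$ selects, among the $2N$ moves $z=s_{hj}^\pm\theta_h^Cv_j$, one that minimizes $G_h(y+z)-G_h(y)$. Add all selected moves to $y$.
> 3. Set $X^{(k+1)}=X^{(k)}\oplus(x_K+y)$.

### C. Convergence Guarantees

**Proposition 4 (main result).** *Take any PGO instance, any $X^{(0)}$, any $K\ge1$ and any $(q,\rho)$-decomposition. An iteration of Algorithm 2 takes $O(q^{3/2}\rho K)$ rounds, and each message holds $O(d^2)$ real numbers per shared measurement. Moreover:*

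1. *$F(X^{(k)})$ is non-increasing and converges.*
2. *$\|X^{(k+1)}-X^{(k)}\|\to0$ and $\|Y^{(k)}-X^{(k)}\|\to0$.*
3. *$\operatorname{grad}F(X^{(k)})\to0$ and $\operatorname{grad}F(Y^{(k)})\to0$.*
4. *With $\Delta_k=F(X^{(k)})-F(X^{(k+1)})$, every iteration satisfies*
$$\|\operatorname{grad}F(Y^{(k)})\|\le\frac L{50qK^3}+800qK\Delta_k,$$
$$\frac1n\sum_i\|\operatorname{grad}_iF(Y^{(k)})\|\le\frac{\bar L}{50qK^3}+800qK\frac{\Delta_k}n .$$
5. *Let $0<\varepsilon\le L/q$ and $K=\lceil(L/(q\varepsilon))^{1/3}\rceil$. Then some $Y^{(k)}$ with $\|\operatorname{grad}F(Y^{(k)})\|\le\varepsilon$ is produced within*
$$O\Big(q^2\rho\,\big[L^{2/3}\Delta\,\varepsilon^{-5/3}+(L/\varepsilon)^{1/3}\big]\Big)\tag{7}$$
*rounds. The same holds for the average gradient per pose, with $(\bar L,\Delta/n)$ in place of $(L,\Delta)$.*

*Proof.* See Appendix D. ∎

Parts 1–3 are the conclusions of [1, Propositions 2 and 3], and parts 4–5 give the accelerated rate. The factor $q^2\rho$ is $O(\log^3A)$ on every network, and is bounded when the doubling dimension is bounded. Like the earlier $O(\varepsilon^{-2})$ bounds, (7) concerns the best iterate and does not supply a global stopping test.

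## VII. The Lower Bound for Distributed PGO

We now allow messages of any size, unlimited computation and randomness. At the start, a node knows its own measurements and initial poses, the whole communication graph, and common parameters such as $\varepsilon$, $\Delta$ and $L$. After each round it holds an estimate of its own poses.

Call a method *stable* if, whenever $\operatorname{grad}F(X^{(0)})=0$, all its estimates equal $X^{(0)}$. Gradient, momentum and block gradient methods are stable. So are MM-PGO and AMM-PGO when their subproblems are solved by gradient-based local search from the current iterate. LMM-PGO is stable because $g_0=0$ makes every $p_m$ and $v_j$ vanish.

**Proposition 5.** *There are absolute constants $c,L_0>0$ such that, for all $0<\Delta\le1$ and $0<\varepsilon\le c\Delta$, there is a PGO instance with $d=2$ and an initial guess with the following properties.*

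1. *The communication graph is a path. Each node has at most four poses, each pose is in at most four measurements, $0<\kappa_e,\tau_e\le1$, and $\|\tilde t_e\|\le1$.*
2. *$F(X^{(0)})-\inf F\le\Delta$, and one may take $L=L_0$.*
3. *Every estimate $X$ held by a stable method during the first $c\Delta\varepsilon^{-5/3}$ rounds has $\|\operatorname{grad}F(X)\|>\varepsilon$.*

*Proof.* See Appendix E. ∎

Multiplying all weights by a constant multiplies $L$, $\Delta$ and $\varepsilon$ by that constant. Together with (7), this shows that the worst-case round complexity of stable methods for planar PGO on paths is
$$\Theta\big(L^{2/3}\Delta\,\varepsilon^{-5/3}\big)\qquad\text{whenever }\ \varepsilon/c\le\Delta\le L/L_0 .$$
The hard instances grow as $\varepsilon\to0$. This is necessary, because with unlimited messages a fixed network can share all its data in a bounded number of rounds.

## VIII. Conclusion

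We have shown that distributed PGO can be provably accelerated, from $\varepsilon^{-2}$ to $\varepsilon^{-5/3}$ rounds, by a deterministic and monotone majorization minimization method without a master node. No stable method has a better exponent. The results are worst-case statements: the constants are conservative, and we have not tested the method numerically. It remains open whether a factor depending on $\log A$ is necessary on general networks.

## Appendix A. Proof of Proposition 1

For $e=(i,j)$, write $|y|_e=\|y_i\|+\|y_j\|$ and $f_e(u)=F_e(X\oplus u)=\frac12\|E_e(u)\|^2$, where $E_e$ stacks the two weighted residuals.

By Duhamel's formula, the $p$-th derivative of $\exp$ at a skew-symmetric matrix is a sum of $p!$ integrals over a simplex of volume $1/p!$. Each integrand is a product of the $p$ directions and orthogonal matrices. The norm of the derivative is therefore at most the product of the norms of the directions. Hence, for $p\ge1$,
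$$\|\nabla^pE_e(u)[y^1,\dots,y^p]\|\le\sqrt{c_e}\prod_s|y^s|_e .$$
In particular, $\|E_e(u)\|\le\sqrt{2F_e(X)}+\sqrt{c_e}$ on $\mathcal U$. For $p\le4$, the Leibniz rule gives
$$|\nabla^pf_e(u)[y^1,\dots,y^p]|\le\big((2^{p-1}-1)c_e+\sqrt{c_e}\|E_e(u)\|\big)\prod_s|y^s|_e\le L_e\prod_s|y^s|_e.\tag{A.1}$$
By the definition of $w$,
$$\sum_eL_e|y|_e^2\le\|y\|_w^2.\tag{A.2}$$

**Proof of 1 and 2.** Part 1 follows from (A.1), (A.2) and $|y|_e\le2\|y\|_\infty$. Its case $p=2$ gives the Lipschitz bound in $\|\cdot\|_w$. By (A.1),
$$\|\nabla_if(u)-\nabla_if(u')\|\le\sum_{e\ni i}2L_e\|u-u'\|_\infty=w_i\|u-u'\|_\infty,$$
which is the bound in $\|\cdot\|_\infty$.

**Proof of 3.** The differential of $\exp$ at $\Omega$ sends $H$ to $e^\Omega\int_0^1e^{-s\Omega}He^{s\Omega}ds$. Since $\|e^{-s\Omega}He^{s\Omega}-H\|\le2s\|\Omega\|\|H\|$, its singular values are at least $1-\|\Omega\|\ge1/2$. The chain rule gives the claim.

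**Proof of 4.** By part 1, the remainder of the cubic Taylor expansion is at most $\frac1{24}(2\|y\|_\infty)^2\|y\|_w^2\le\|y\|_w^2/(96K^2)$. ∎

## Appendix B. Proof of Proposition 2

**Proof of 1.** Since $\|p_m\|_\infty\le\nu$, we have $\|x_m\|_\infty\le a_0\nu\le\delta/2$ and $\|x_m-x_K\|_\infty\le a_m\nu$. Cauchy–Schwarz gives $\|x_K\|_w^2\le(\sum_mb_m^2)KP\le K^4P$. Summation by parts gives
$$\sum_mb_mS_{m+1}=a_0S_0+\sum_ma_m(S_{m+1}-S_m)=g_K .$$
Thus $g_K-r_K=\frac1K\sum_mp_m$, whose squared $w$-norm is at most $P$.

**Proof of 2.** Let $|\cdot|$ denote either $\|\cdot\|_w$ or $\|\cdot\|_\infty$. For $1\le m<K$ and $s=K-m$,
$$\lambda_m=\frac{8a_0}{s(s+1)(s+2)},\qquad\sum_{m'\ge m}b_{m'}^2=\frac{s(s+1)(2s+1)}{24}.$$
Also $v_m=\sum_{m'\ge m}b_{m'}p_{m'}$, and Proposition 1(2) gives $|v_{K+m}|\le2b_m|p_m|$ for $0\le m<K$. Therefore
$$\lambda_m|v_m|^2\le\tfrac23a_0\sum_{m'}|p_{m'}|^2,\qquad\lambda_{K+m}|v_{K+m}|^2\le4a_0|p_m|^2.\tag{B.1}$$
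The claims follow from these bounds, $N\le2K$ and $a_0\le K^2/2$.

**Proof of 3.** Let $\zeta_m=r_m+b_mS_m-p_m/K$. Checking clipped and unclipped blocks separately shows that $p_m=\operatorname{clip}(\zeta_m)$. Bound $\Psi(r_{m+1})$ from above by smoothness at $\zeta_m$, and $\Psi(r_m)$ from below by convexity at $\zeta_m$. This gives
$$\Psi(r_{m+1})-\Psi(r_m)\le\langle p_m,r_{m+1}-r_m\rangle_w+\tfrac12\|r_{m+1}-\zeta_m\|_w^2 .$$
Here $r_{m+1}-\zeta_m=(b_m/a_m)(g_{m+1}-g_m)$ and $b_m^2\le a_m$. Summing over $m$,
$$a_0(\Psi(r_K)+P)\le\sum_m\langle a_0S_{m+1},x_m-x_{m+1}\rangle_w+\frac12\sum_m\lambda_{K+m}\|g_{m+1}-g_m\|_w^2.\tag{B.2}$$

By induction,
$$a_0S_{m+1}=\lambda_{K+m}g_{m+1}-\sum_{j=1}^m\lambda_jg_j,\qquad\lambda_{K+m}=1+\sum_{j=1}^m\lambda_j .$$
Let $D(z,x)=f(z)-f(x)-\nabla f(x)[z-x]$. The first sum in (B.2) equals
$$\begin{aligned}&\sum_m\lambda_{K+m}\langle g_{m+1},x_m-x_{m+1}\rangle_w-\sum_{j<K}\lambda_j\langle g_j,x_j-x_K\rangle_w\\&\qquad=f(0)-f(x_K)-\sum_m\lambda_{K+m}D(x_m,x_{m+1})-\sum_{j<K}\lambda_jD(x_K,x_j).\end{aligned}$$

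Put $z_m=x_{m+1}+v_{K+m}=x_m+g_{m+1}-g_m$. The segment from $x_{m+1}$ to $z_m$ lies within $(a_{m+1}+2b_m)\nu\le\delta$ of $x_K$ in $\|\cdot\|_\infty$, and hence in $\mathcal U$. The point $z_m$ is a unit gradient step from $x_m$ for the 1-smooth function $D(\cdot,x_{m+1})$. Thus
$$D(z_m,x_{m+1})\le D(x_m,x_{m+1})-\tfrac12\|g_{m+1}-g_m\|_w^2 .$$
Substituting in (B.2),
$$f(x_K)+\sum_{j<K}\lambda_jD(x_K,x_j)+\sum_m\lambda_{K+m}D(z_m,x_{m+1})\le F(X)-a_0(\Psi(r_K)+P).\tag{B.3}$$

We now expand at $x_K$, using Proposition 1(1). For $v=v_j$ with $j<K$,
$$D(x_K,x_j)=\int_0^1s\,\nabla^2f(x_K+sv)[v,v]\,ds\ge Q_2(v)+2Q_3(v)-\tfrac12\delta^2\|v\|_w^2 .$$
For $v=v_{K+m}$, we have $|2Q_3(v)|\le\frac23\delta\|v\|_w^2$, so
$$\begin{aligned}D(z_m,x_{m+1})&=\int_0^1(1-s)\nabla^2f(x_{m+1}+sv)[v,v]\,ds\\&\ge Q_2(v)-\delta\|v\|_w^2\ge Q_2(v)+2Q_3(v)-2\delta\|v\|_w^2 .\end{aligned}$$
By (B.1) and $\delta K\le1/100$, the weighted errors total at most $(2\delta^2K^2+8\delta K)a_0P\le0.1a_0P$. Hence (B.3) implies (3). ∎

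## Appendix C. Proof of Proposition 3

**Windows at neighboring nodes.** Let unprimed and primed quantities refer to two equal or neighboring nodes. We have $\max_h\psi_h=1$ and $|\psi_h-\psi_h'|\le1/\ell$. In any norm, normalization is 2-Lipschitz on vectors of norm at least one. Therefore
$$\|\chi-\chi'\|_3\le\frac{2q^{1/3}}\ell,\qquad\Big\|\frac\psi{\|\psi\|_2}-\frac{\psi'}{\|\psi'\|_2}\Big\|_2\le\frac{2\sqrt q}\ell .$$
Since $\|\cdot\|_2\le q^{1/6}\|\cdot\|_3$, the vector $(\theta_h)_{h\le q}$ has Euclidean norm at most $1/2$ and changes by at most $q^{1/3}/\ell$. The function $\sqrt{1-t^2}$ is 1-Lipschitz on $[0,1/2]$, so $(\theta_h)_{h>q}$ changes by at most $3\sqrt q/\ell$. Thus $\|\theta-\theta'\|_2\le4\sqrt q/\ell\le1/(2K)$. By (4) and Hölder's inequality,
$$\Big|1-\sum_{h\le2q}\theta_h\theta_h'\Big|=\tfrac12\|\theta-\theta'\|_2^2\le\frac1{8K^2},\qquad\Big|1-\sum_{h\le q}\chi_h^2\chi_h'\Big|\le\|\chi-\chi'\|_3\le\frac1{4K}.\tag{C.1}$$

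**Localization.** Let $\|v\|_\infty\le\delta$. Expand the contribution of $e=(i,j)$ to $Q_2(v)$ and $Q_3(v)$ according to its degrees in the blocks $v_i$ and $v_j$. By (4), summing over windows reproduces exactly the terms that involve one block. By (A.1), the mixed quadratic term has absolute value at most $L_e|v|_e^2/4$. The absolute values of the two mixed cubic terms sum to at most $L_e|v|_e^3/8\le\delta L_e|v|_e^2/4$. So (C.1) and (A.2) give
$$\Big|\sum_{h\le2q}Q_2(\theta_hv)-Q_2(v)\Big|\le\frac{\|v\|_w^2}{32K^2},\qquad\Big|\sum_{h\le q}Q_3(\chi_hv)-Q_3(v)\Big|\le\frac{\|v\|_w^2}{1600K^2}.\tag{C.2}$$

**Averaging.** Given $j$, the scalar $s$ in $\xi_h$ has mean zero. By (5), $\mathbb Es^2=N\lambda_j$ and $\mathbb Es^3=\sigma_hN\lambda_j$. Terms of degree at most three that mix different $\xi_h$ have mean zero. For $h\le q$, we have $\sigma_hQ_3(\theta_hv)=2Q_3(\chi_hv)$. Consequently
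$$G_0(0)=f(x_K)+\sum_j\lambda_j\Big[\sum_{h\le2q}Q_2(\theta_hv_j)+2\sum_{h\le q}Q_3(\chi_hv_j)+\frac{\|v_j\|_w^2}{96K^2}\Big].$$
By (C.2) and Proposition 2(2), this exceeds the left side of (3) by at most
$$4\big(\tfrac1{32}+\tfrac1{800}+\tfrac1{96}\big)a_0P\le0.2a_0P .$$
The claim follows from (3). ∎

## Appendix D. Proof of Proposition 4

**Communication.** Algorithm 1 takes $K+O(1)$ rounds, in which neighbors exchange the blocks of $X$, $x_m$ and $g_m$ that occur in shared measurements. Both owners of a measurement then know its term in (6). Assign that term to one of them.

The window $\theta_h^C$ is supported within $\ell-1$ hops of $C$. So every measurement affected by a move of $C$ has both owners in $C^+$, and the sets $C^+$ of one class are disjoint. The $2N$ differences are summed along the tree of $C^+$, pipelined at one number per round. The choice is then broadcast, and neighbors exchange their new blocks of $y$. Each of the $2q$ stages takes $O(\rho\ell+N)$ rounds, for a total of $O(q^{3/2}\rho K)$.

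**Proof of 1.** Let $y^h$ be the value of $y$ after stage $h$, with $y^0=0$. No measurement is affected by two clusters of one class, so their changes to $G_h$ add. The change selected by a cluster is at most its average change under the distribution of $\xi_h$. Therefore
$$G_h(y^h)\le\mathbb E\,G_h(y^{h-1}+\xi_h)=G_{h-1}(y^{h-1}),$$
and the final $y$ satisfies $G(y)\le G_0(0)$.

By (5), $|s_{hj}^\pm|\le\sigma_h+\sqrt{N\lambda_j}$. Proposition 2(2) gives $|s_{hj}^\pm|\,\|v_j\|_\infty\le(\sigma_h+2)\delta$. At each node, $\sum_{h\le q}\theta_h\le\sqrt q/2$ and $\sum_{h\le2q}\theta_h\le\sqrt{2q}$. Hence
$$\|y\|_\infty\le(8q+2\sqrt{2q})\delta\le11q\delta<\frac1{4K}.$$
So Proposition 1(4) applies, and $F(X^{(k+1)})\le G(y)$. With Proposition 3,
$$\Delta_k\ge a_0\big(\Psi(r_K)+P/2\big)\ge0.\tag{D.1}$$
Since $F\ge0$, part 1 follows. Moreover $\sum_k\Delta_k\le\Delta$.

**Proof of 2.** By (D.1), $P\to0$ as $k\to\infty$. The weights $\lambda_j>0$ and the steps $s_{hj}^\pm$ do not depend on $k$, and $0<16\sum_{e\ni i}c_e\le w_i\le L$. Proposition 2 then shows that $x_K$, all $v_j$, and hence $y$ tend to zero. Finally, $\|X\oplus u-X\|\le\|u\|$.

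**Proof of 3 and 4.** Let $\|p\|_\infty\le\nu$. By (2), Young's inequality, Proposition 2(1) and (D.1),
$$\begin{aligned}\nabla f(x_K)[p]&=\langle r_K,p\rangle_w+\langle g_K-r_K,p\rangle_w\\&\le\Psi(r_K)+P/2+\|p\|_w^2\le4\Delta_k/K^2+\|p\|_w^2 .\end{aligned}\tag{D.2}$$
For $0<\nu'\le\nu$, take $p$ of Euclidean norm $\nu'$ along $\nabla f(x_K)$. Then
$$\|\nabla f(x_K)\|\le\nu'L+\frac{4\Delta_k}{K^2\nu'}.\tag{D.3}$$
Letting $k\to\infty$ and then $\nu'\to0$ shows that $\nabla f(x_K)\to0$. By Proposition 1(2) and $x_K\to0$, also $\nabla f(0)\to0$. Proposition 1(3) gives part 3.

The first bound in part 4 follows from (D.3) with $\nu'=\nu$ and Proposition 1(3). For the second, take in (D.2) each block $p_i$ of norm $\nu$ along $\nabla_if(x_K)$, so that $\|p\|_w^2\le n\bar L\nu^2$.

**Proof of 5.** For the stated $K$, the first term in part 4 is at most $\varepsilon/2$. Among the first $\lceil1600qK\Delta/\varepsilon\rceil$ iterations, one has $800qK\Delta_k\le\varepsilon/2$. Multiplying by $O(q^{3/2}\rho K)$ rounds and using $K\le2(L/(q\varepsilon))^{1/3}$ gives (7). The argument for the average gradient is the same. ∎

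## Appendix E. Proof of Proposition 5

The notation here is independent of Sections IV–VI. We identify translations with complex numbers and rotations with unit complex numbers. We first allow zero weights, and remove them at the end.

### The instance

Let $K$ be large, $B\ge2$, $\mu=1/K$ and $\sigma=\sqrt\mu$. The pose graph is a ladder. Each node $j=0,\dots,BK$ has a lower and an upper pose. Consecutive lower poses, and consecutive upper poses, are joined by measurements with $\tilde t=0$, $\tau=1$ and $\kappa=0$.

For $b=0,\dots,B$, node $bK$ also holds a *rung*. This is a path of four poses $(t_s,z_s)$, $s=1,\dots,4$, whose first pose is the lower pose and whose last is the upper pose. The measurement $(s,s+1)$ has $\tau=1$ and $\tilde t=\sigma\gamma_s$, where
$$(\gamma_1,\gamma_2,\gamma_3)=\begin{cases}(1+\mathrm i,\ 1,\ 1-\mathrm i),&b\ge1,\\(0,\ 0,\ 3-M\mu),&b=0.\end{cases}$$
The absolute constant $M$ is fixed in Step 1, and we take $K\ge M$.

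Rung 0 has no rotational cost. On a rung $b\ge1$, write $z_1=e^{\mathrm i(\omega+\theta)}$, $z_2=e^{\mathrm i(\omega+\phi)}$ and $z_3=e^{\mathrm i(\omega-\theta)}$. Its rotational cost is, up to a constant,
$$V(\theta,\phi)=|\cos\theta-e^{\mathrm i\phi}|^2-\mu\sin\theta\,(\cos\phi-\cos\theta).$$
To see that this is a PGO cost, expand it as
$$V=\tfrac32+\tfrac12(\cos2\theta+\mu\sin2\theta)-\sum_\pm\big(\cos(\theta\pm\phi)+\tfrac\mu2\sin(\theta\pm\phi)\big).$$
This is a sum of sinusoids in the three pairwise angle differences. A planar rotation measurement costs $2\kappa(1-\cos(\cdot))$ with an arbitrary phase. So $V$ is realized with $\kappa\le1$ on the pairs $(1,2)$, $(2,3)$ and $(1,3)$, the last having $\tau=0$.

We will also use the identities
$$V=U(\theta)+(1-\cos\phi)(2\cos\theta+\mu\sin\theta),\qquad U(\theta)=(1-\cos\theta)(1-\cos\theta-\mu\sin\theta),$$
$$U'(\theta)=(1-\cos\theta)\big(2\sin\theta-\mu(1+2\cos\theta)\big).\tag{E.1}$$

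In $X^{(0)}$, all rotations are $1$, the lower translations are $0$, and the upper ones are $3\sigma$. On each rung, $t_2=\sigma\gamma_1$ and $t_3=\sigma(\gamma_1+\gamma_2)$. The only nonzero translational residual is on rung 0, and it costs $M^2\mu^3/2$. The *reference instance* is obtained by setting $M=0$. Since $\nabla V(0,0)=0$, the point $X^{(0)}$ is critical for the reference instance.

### The initial gap

Let $V_0$ be $V$ with $\mu=0$. Modulo $2\pi$, it vanishes only at $(0,0)$ and $(\pi,\pi)$. These describe the same rotations after shifting $\omega$ by $\pi$. For large $K$, we have $V>0$ outside a small fixed neighborhood of these points. Near $(0,0)$ we have $V\ge U$, and $U<0$ only for $0<\theta<2\arctan\mu$, where $U=O(\mu^4)$. Thus $V\ge-C_1\mu^4$ for an absolute $C_1>0$, and
$$F(X^{(0)})-\inf F\le M^2\mu^3/2+C_1B\mu^4.\tag{E.2}$$
The right side also bounds the total translational cost on $\{F\le F(X^{(0)})\}$.

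### The gradient bound

**Claim.** *There are absolute constants $M$, $\eta>0$ and $K_0$ such that, for $K\ge K_0$, every $X$ that agrees with $X^{(0)}$ on the nodes $j\ge(B-1)K$ has $\|\operatorname{grad}F(X)\|>\eta\mu^3$.*

Suppose that such an $X$ has $\|\operatorname{grad}F(X)\|\le\eta\mu^3$, where $\eta\le1$. Below, implied constants do not depend on $M,\eta,B,K$, and $o(1)$ tends to zero uniformly as $K\to\infty$.

**Step 1: translations.** Let $\sigma D_j$ be the upper minus the lower translation at node $j$. For rung $b$, define
$$u_b=\sum_{s=1}^3\gamma_sz_s,\qquad v_b=D_{bK},\qquad\Lambda_b=K(u_b-v_b),\qquad y_b=K(3-|v_b|).$$
The residuals $e_s=\sigma\gamma_sz_s+t_s-t_{s+1}$ sum to $\sigma\mu\Lambda_b$. The gradients in $t_2$ and $t_3$ are $e_2-e_1$ and $e_3-e_2$. Hence
$$e_s=\sigma\mu\Lambda_b/3+O(\eta\mu^3).\tag{E.3}$$

At a node $j<BK$, the upper minus the lower translational gradient is $\sigma(2D_j-D_{j-1}-D_{j+1})$, with the extra term $-(e_1+e_3)$ if the node has a rung. Here $D_{-1}=D_0$. Multiply by $\max\{0,K-|j-bK|\}$, a vector of norm $O(K^{3/2})$, sum over $j$, and divide by $\sigma$. With $v_{-1}=v_0$, this gives
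$$2v_b-v_{b-1}-v_{b+1}=\tfrac23\Lambda_b+O(\eta\mu),\qquad0\le b<B.\tag{E.4}$$

If $\max_b|v_b|$ is attained at some $b<B$, the left side of (E.4) has a nonnegative component along $v_b$, so $|v_b|\le|u_b|+O(\mu^2)$. Since $v_B=3$, all $v_b$ are $O(1)$. By (E.4), $\Lambda_b=O(1)$ for $b<B$. In particular, $y_0=M+O(1)$. Fix $M$ so that $y_0\ge1$.

**Step 2: rotations.** Fix $0<b<B$ with $y_b<1$, and drop the index $b$. Then
$$u=e^{\mathrm i\omega}(2\cos\theta-2\sin\theta+e^{\mathrm i\phi}),\qquad|u|\ge3-O(\mu).$$
For $\partial\in\{\partial_\omega,\partial_\theta,\partial_\phi\}$, the gradient bound and (E.3) give
$$\partial V+\tfrac13\mu^2\operatorname{Re}(\bar\Lambda\,\partial u)=O(\eta\mu^3).\tag{E.5}$$
Thus $\nabla V_0(\theta,\phi)=O(\mu)$. The critical points of $V_0$ solve $\cos\theta\sin\phi=0$ and $\sin\theta(\cos\phi-\cos\theta)=0$. They are of three kinds:

- $\cos\theta=\cos\phi=0$, where $|u|=\sqrt5$;
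- $\cos\theta=-\cos\phi=\pm1$, where $|u|=1$;
- $\cos\theta=\cos\phi=\pm1$, where $|u|=3$.

By compactness, $(\theta,\phi)$ is within $o(1)$ of a point of the third kind. After shifting $\omega$ if necessary, $\theta,\phi=o(1)$.

Write $\Lambda=(\lambda+\mathrm i\lambda')u/|u|$ with $\lambda,\lambda'$ real. The $\omega$-equation in (E.5) gives $\lambda'=O(\eta\mu)$. The $\phi$-equation then gives $\phi=O(\mu^2|\lambda|+\eta\mu^3)$. Since $\partial_\theta|u|=-2+o(1)$ and $\partial_\theta V=U'+O(\phi^2)$, the $\theta$-equation gives
$$U'(\theta)=\big(\tfrac23+o(1)\big)\mu^2\lambda+O(\eta\mu^3).\tag{E.6}$$

As $\lambda=O(1)$, (E.1) and (E.6) imply $\theta=O(\mu^{2/3})$. Using them again,
$$\mu\lambda=O\big(K\theta^2(|\theta|+\mu)+\eta\mu^2\big)=O(\mu^{1/3}|\theta|+\eta\mu^2).$$
Now $|v|=|u|-\mu\lambda+O(\eta\mu^2)$ and $|u|=3-(2+o(1))\theta+O(|\phi|)$. Therefore
$$y=(2+o(1))K\theta+O(\eta\mu).$$
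Since $y<1$, we get $\theta\le\mu$ for large $K$. Then (E.1) gives $U'(\theta)\le-\mu\theta^2/4$. By (E.6),
$$K\lambda\le-(K\theta)^2/3+O(\eta)\le-y^2/30+O(\eta).$$

The component of (E.4) along $u$ yields $|v_{b-1}|+|v_{b+1}|\ge2|v_b|-\frac23\lambda-O(\eta\mu)$. Hence
$$y_{b-1}-2y_b+y_{b+1}\le-y_b^2/45+C_0\eta\qquad\text{whenever }0<b<B\text{ and }y_b<1,\tag{E.7}$$
with $C_0\ge1$ absolute. Fix $\eta=10^{-5}/C_0$.

**Step 3: contradiction.** Put $Z_s=y_{B-s}$ and $d_s=Z_{s+1}-Z_s$. We have $Z_0=Z_1=0$ and $Z_B\ge1$. Let $S\ge2$ be the first index with $Z_S\ge1$. By (E.7),
$$d_0=0,\qquad d_s\le d_{s-1}+10^{-5}-Z_s^2/45\quad(1\le s<S).$$

We first show that $d_s\le1/100$ for all $s<S$. Otherwise there are $s_1<s_2<S$ with $d_{s_1}\le1/200$, $d_{s_2}>1/100$, and $d_s>1/200$ for $s_1<s\le s_2$. At most 401 of the values $Z_{s_1+1},\dots,Z_{s_2}$ lie in $[-1,1]$, and $d_s$ can increase only at those indices. So $d_{s_2}-d_{s_1}\le401\cdot10^{-5}<1/200$, which is impossible.

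It follows that $Z_{S-1}\ge0.99$. Then $d_{S-1}\le0.01+10^{-5}-0.99^2/45<0$, contradicting $Z_S\ge1>Z_{S-1}$. This proves the Claim.

### Positive weights

Replace each zero weight by a small number $\beta\in(0,1]$, and choose the corresponding measured value so that $X^{(0)}$ satisfies it. This preserves (E.2), the bound on the translational cost, and the criticality of $X^{(0)}$ in the reference instance.

The measurements with $\tau=1$ connect the pose graph. So, wherever the new gradient has norm at most 1, all differences of translations are bounded uniformly in $\beta$. On that set the new and old gradients differ by $O_{B,K}(\beta)$. For small $\beta$, the Claim therefore holds with $\eta/2$ in place of $\eta$.

### Completion of the proof

Choose
$$K=\big\lfloor(\eta/(2\varepsilon))^{1/3}\big\rfloor,\qquad B=\big\lfloor\Delta K^4/(2C_1)\big\rfloor .$$
If $c$ is small enough, then $K\ge\max\{K_0,M,9\}$, $B\ge2$, and the right side of (E.2) is at most $\Delta$. Part 1 holds by construction. On the sublevel set, $c_e\le3$ and $F_e\le5$, so $w_i\le240$. This proves part 2, and the same bounds hold for the reference instance.

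The two instances differ in a single measurement inside node 0. Run a stable method on both, with the same parameters and random choices. By induction on $T$, every node $j>T$ has the same state in both runs after $T$ rounds. In the reference run, every estimate is $X^{(0)}$. So for $T<(B-1)K$, the estimate in the actual run agrees with $X^{(0)}$ on the nodes $j\ge(B-1)K$. By the Claim, its gradient norm exceeds $\eta\mu^3/2\ge\varepsilon$. Since $(B-1)K=\Omega(\Delta K^5)=\Omega(\Delta\varepsilon^{-5/3})$, part 3 follows. ∎
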